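# Statistical and Computational Limits of Affine Model Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis transfer learning reuses source features $f_s$ to learn a target task from limited data. The affine model transfer of Minami, Fukumizu, Hayashi and Yoshida does so with predictors $g_1(f_s)+g_2(f_s)g_3(x)$. Its known risk bound depends on the spectrum of a product kernel, which was left undetermined, and its training problem is nonconvex. This paper determines how fast the model can be learned. Suppose that each of the three kernels is bounded and has eigenvalues $O(i^{-1/s})$, with arbitrary dependence among the features. The minimax rate is $n^{-1/(1+s)}$, as for a single kernel. The best rate of linear estimators is $n^{-(1+s)/(1+3s)}$, and we show that this is also the worst case of the known bound. A convex program beats that rate for every $s$. Up to logarithms, it attains $n^{-1/(1+s)}$ for $s\ge 1/2$ and $n^{-(1+2s)/(1+4s)}$ for $s<1/2$. Assuming the hardness of detecting a mixture of two thin Gaussians from subquadratically many samples, no polynomial-time estimator has a better exponent. The multiplicative term is thus statistically free, but it has a computational price exactly when $s<1/2$.

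## 1 Introduction

Transfer learning compensates for a small target sample with knowledge from related tasks. In hypothesis transfer learning (HTL), this knowledge is a fixed source feature $f_s(x)$, and a transformation function relates it to the target output [2, 3]. Minami et al. [1] showed that consistency under the squared loss forces this transformation to be affine. They proposed to learn an offset $g_1(f_s)$, a scale $g_2(f_s)$ and a target-specific factor $g_3(x)$ jointly.

The cost of learning the scale has remained unclear. The excess risk bound of [1] is governed by the eigenvalues of the Hadamard product $K_2\circ K_3$ of two Gram matrices. Its relation to the two separate spectra was described there as difficult and was studied numerically. No lower bound was given. Moreover, the bound concerns a global minimizer, whereas the block relaxation algorithm of [1] is only guaranteed to reach a stationary point.

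This study shows that the model has three different optimal rates, depending on the estimators allowed. For a common eigenvalue decay $i^{-1/s}$, they are as follows, with logarithms omitted in the middle row.

| Estimators | $0<s<1/2$ | $1/2\le s<1$ | Example: $s=1/4$ |
|---|---|---|---|
| All | $n^{-1/(1+s)}$ | $n^{-1/(1+s)}$ | $n^{-4/5}$ |
| Polynomial-time | $n^{-(1+2s)/(1+4s)}$ | $n^{-1/(1+s)}$ | $n^{-3/4}$ |
| Linear | $n^{-(1+s)/(1+3s)}$ | $n^{-(1+s)/(1+3s)}$ | $n^{-5/7}$ |

Our contributions are the following:

- We prove a sharp bound on the spectrum of a product kernel in terms of the spectra of its factors.
- We determine the minimax rate and the best linear rate, up to constants, for any three decay exponents.
- We give a polynomial-time estimator that improves on the worst-case rate of [1] and needs no knowledge of the exponents.
- We prove a matching lower bound for all polynomial-time estimators, whatever the form of their output.

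Only the last result is conditional. When $g_2$ and $g_3$ have different decay exponents, our two polynomial-time bounds do not always meet; Section 4.3 gives both.

## 2 Transfer Learning via Transformation Function

### 2.1 Affine Model Transfer

We observe $n\ge3$ independent copies of $(x,y)$, where $x\sim P$, $y=f(x)+\epsilon$, and $\epsilon\sim N(0,1)$ is independent of $x$. The kernels $k_1,k_2$ act on the source feature $f_s(x)$, and $k_3$ acts on $x$. Their feature maps take values in separable Hilbert spaces and are written $\Phi_1(x),\Phi_2(x),\Phi_3(x)$. The model class is

$$
\mathcal F=\Big\{\langle\alpha,\Phi_1\rangle+\big(1+\langle\beta,\Phi_2\rangle\big)\langle\gamma,\Phi_3\rangle\ :\ \|\alpha\|\le1,\ \|\beta\|\le\tfrac12,\ \|\gamma\|\le1\Big\}.
$$

The constant in $g_2=1+\langle\beta,\Phi_2\rangle$ follows the kernel implementation in [1]. Under the assumption below it keeps $g_2$ in $[1/2,3/2]$, so the transformation is invertible.

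For a positive operator $T$ with eigenvalues $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$, let $\operatorname{tail}_m(T)=\sum_{i>m}\lambda_i(T)$. Put $T_j=\mathbb E\,\Phi_j\otimes\Phi_j$. Fix $A\ge1$ and $s_1,s_2,s_3\in(0,1)$, and define

$$
q_j=\frac{s_j}{1-s_j},\qquad r_n(q)=n^{-\frac{1+q}{1+2q}}.
$$

Thus $r_n(q_j)=n^{-1/(1+s_j)}$, and a larger $q$ means a slower rate.

**Assumption 2.1 (Decay).** For $j=1,2,3$, we have $\|\Phi_j\|\le1$ and $\operatorname{tail}_m(T_j)\le Am^{-1/q_j}$ for all $m\ge1$.

Up to the constant, this is the usual condition $\lambda_i(T_j)=O(i^{-1/s_j})$ [6]. It concerns each kernel separately. A *design* is a choice of input space, $P$, $f_s$ and kernels satisfying Assumption 2.1. The worst-case excess risk of an estimator is

$$
\mathcal R_n(\hat f;\mathcal F)=\sup_{\text{designs}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_{L^2(P)}^2 .
$$

An estimator is *linear* if $\hat f(x)=\sum_i a_i(x)y_i$ with weights that do not depend on the outputs. It is *polynomial-time* if it computes $\hat f(x)$ from the sample and $x$ with $\mathrm{poly}(n)$ arithmetic operations and kernel evaluations. Randomization is allowed. Our lower bounds hold even if the estimator knows the design, so unlabeled data cannot circumvent them. Constants $C,c>0$, and those implicit in $\asymp$, depend only on $A,s_1,s_2,s_3$.

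### 2.2 Relation to Existing Results

When $g_2$ is constant, the model is offset transfer [3]. Kernel ridge regression is then rate-optimal [6], and refined minimax theories are available [4, 5]. Du et al. [2] allow a general transformation, but it is specified in advance. For a learned kernel scale, the best bound we know is Theorem 4.4 of [1].

The product $g_2g_3$ corresponds to a rank-one matrix. In finite dimensions, rank-constrained least squares has a fast rate for arbitrary designs [7], while nuclear norm methods have slow-rate guarantees [8]. We use the standard nuclear norm relaxation. What is new is its exact rate under separate spectral conditions. Our bound for linear estimators uses the classical fact that their average risk depends only on the second moments of the prior [9].

Computational lower bounds by reduction are known for sparse principal components [10] and sparse regression [11]. From [12] we borrow the idea of using a finite random instance as the support of the input distribution. The new step is a small random rescaling. It creates outputs that the reduction knows and the learner cannot read off the inputs.

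## 3 Modeling and Estimation

Replacing $\beta\otimes\gamma$ by an operator $M$ of bounded nuclear norm gives a convex class containing $\mathcal F$:

$$
\mathcal G=\Big\{\langle\alpha,\Phi_1\rangle+\langle\gamma,\Phi_3\rangle+\langle\Phi_2,M\Phi_3\rangle\ :\ \|\alpha\|\le1,\ \|\gamma\|\le1,\ \|M\|_*\le\tfrac12\Big\}.
$$

We minimize $P_n(y-g)^2$ over $g\in\mathcal G$, where $P_n$ is the sample average. Projecting the parameters onto the spans of the observed features preserves the fit and increases no norm. Hence we may take $\alpha,\gamma\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$.

> **Algorithm 1 (Convex affine model transfer).**
> Factor the three Gram matrices to obtain coordinates, and initialize $(\alpha,\gamma,M)=0$. Repeat $7n$ times:
> 1. Take a gradient step of size $1/6$ on $P_n(y-g)^2$.
> 2. Project $\alpha$ and $\gamma$ onto the unit ball.
> 3. Project $M$ onto the nuclear norm ball of radius $1/2$.

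The objective is convex and $6$-smooth, and feasible parameters have squared Euclidean norm at most $9/4$. By the standard bound for projected gradient descent, the output is within $1/n$ of the minimum.

## 4 Theoretical Results

We treat the product kernel, the statistical limits and the computational limit in turn. The proofs are in the Supplementary Material.

### 4.1 Spectrum of the Product Kernel

Let $T_{23}$ be the covariance operator of $\Phi_2\otimes\Phi_3$, the feature map of $k_2k_3$. Under the empirical distribution, its nonzero eigenvalues are those of $n^{-1}K_2\circ K_3$.

**Theorem 4.1.** *For any distribution and any feature maps of norm at most one,*

$$
\operatorname{tail}_{m_2m_3}(T_{23})\le\operatorname{tail}_{m_2}(T_2)+\operatorname{tail}_{m_3}(T_3).
$$

*Consequently, Assumption 2.1 implies $\operatorname{tail}_m(T_{23})\le Cm^{-1/(q_2+q_3)}$. For all $s_2,s_3$, there is a design that attains this order for every $m$. If $s_2=s_3$, it can be chosen with $\Phi_2=\Phi_3$.*

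In the worst case, therefore, the quantities $s/(1-s)$ add. It was suggested in [1] that greater overlap between the features makes the product space simpler. As a general rule about exponents, this fails. Identical features can give the worst exponent. Independent features give $T_{23}=T_2\otimes T_3$, whose exponent is $\max\{s_2,s_3\}$ up to a logarithmic factor.

### 4.2 Excess Risk Bounds

Define

$$
q_{\rm stat}=\max\{q_1,q_2,q_3\},\qquad q_{\rm lin}=\max\{q_1,\ q_2+q_3\}.
$$

**Theorem 4.2.**

*(i) The infimum of $\mathcal R_n(\hat f;\mathcal F)$ over all estimators is of order $r_n(q_{\rm stat})$. Least squares over $\mathcal F$ attains it.*

*(ii) The infimum over linear estimators is of order $r_n(q_{\rm lin})$. Ridge regression with the kernel $k_1+k_3+k_2k_3$ attains it.*

Substituting Theorem 4.1 into the rate of [1, Theorem 4.4] gives $r_n(q_{\rm lin})$. That rate is thus the exact limit of linear methods, and the model itself permits a faster one.

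### 4.3 Computational Limit

For a unit vector $\theta\in\mathbb R^m$, let $Q_\theta$ be the law of a vector $w$ with

$$
\langle\theta,w\rangle\sim\tfrac12N\big(\sqrt{1-\omega^2},\,\omega^2\big)+\tfrac12N\big(-\sqrt{1-\omega^2},\,\omega^2\big),\qquad \omega=m^{-3/2},
$$

and with an independent standard Gaussian component orthogonal to $\theta$. Its first three moments are those of $N(0,I_m)$.

**Assumption 4.3 (Hardness of the thin mixture).** Fix any $\nu\in(0,1)$ and let $N=\lceil m^{2-\nu}\rceil$. No randomized polynomial-time test distinguishes $N$ samples of $N(0,I_m)$ from $N$ samples of $Q_\theta$, with $\theta$ uniformly random, with both error probabilities tending to zero.

This is the testing form, at inverse-polynomial width, of a conjecture of Davis, Díaz and Wang [13]. It is supported by low-degree lower bounds for $N\ll m^2$ [14] and sum-of-squares lower bounds for $N\ll m^{3/2}$ [15]. Those bounds concern $\omega=0$, which reduces to our problem by adding Gaussian noise. Lattice algorithms solve the problem at zero or exponentially small width [16, 17], but are not known to do so at inverse-polynomial width.

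Define

$$
q_+=\max\Big\{q_{\rm stat},\ \frac{q_2+q_3}{1+\min\{q_2,q_3\}}\Big\},\qquad q_-=\max\big\{q_{\rm stat},\ 2\min\{s_2,s_3\}\big\}.
$$

**Theorem 4.4 (Main theorem).**

*(i) Algorithm 1 satisfies*

$$
\mathcal R_n(\hat f;\mathcal F)\le\mathcal R_n(\hat f;\mathcal G)\le C\,r_n(q_+)\log^{3/2}n .
$$

*Every estimator satisfies $\mathcal R_n(\hat f;\mathcal G)\ge c\,r_n(q_+)$.*

*(ii) Under Assumption 4.3, there is no polynomial-time estimator with $\mathcal R_n(\hat f;\mathcal F)=O(n^{-a}r_n(q_-))$ for any $a>0$.*

We have $q_+=q_-$ whenever $s_2=s_3$ or $\max_js_j\ge1/2$. In these cases the theorem determines the optimal polynomial-time exponent, and it equals the minimax exponent of the relaxed class $\mathcal G$. For a common exponent $s$,

$$
q_{\rm stat}=\frac s{1-s},\qquad q_+=q_-=\max\Big\{\frac s{1-s},\,2s\Big\},\qquad q_{\rm lin}=\frac{2s}{1-s},
$$

which gives the table in Section 1.

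Part (ii) applies to block relaxation with any efficient initialization and polynomially many iterations. It applies equally to neural networks trained in polynomial time. The hard instances use only linear features, have $g_1=0$, and have $g_2$ and $g_3$ positive and bounded away from zero.

The idea of the reduction is as follows. Under $Q_\theta$, the value $\langle\theta,w\rangle^2\approx1$ is known even though $\theta$ is not. Multiplying $w$ by $(1\pm m^{-1/2})^{1/2}$ changes this value by a known amount. The sign of the change is hidden within the natural fluctuation of $\|w\|$. An estimator that beats the rate in (ii) recovers almost all of these signs, which is impossible when $w$ is Gaussian.

## 5 Conclusions

We determined the minimax and linear rates of the affine model transfer for all decay exponents. Under Assumption 4.3, we also determined its polynomial-time exponent when $s_2=s_3$. When some $s_j\ge1/2$, a convex program attains the minimax exponent unconditionally. Two questions remain open: the exact polynomial-time exponent when $q_-<q_+$, and whether the lower bound can be based on a worst-case hardness assumption.

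# Supplementary Material

## A Auxiliary Results

If a feature map $\Psi$ has covariance operator $T=\mathbb E\,\Psi\otimes\Psi$, then

$$
\operatorname{tail}_m(T)=\min_{\operatorname{rank}\Pi\le m}\mathbb E\|\Psi-\Pi\Psi\|^2, \tag{S.1}
$$

where $\Pi$ ranges over orthogonal projections. Let $\hat T_j=P_n\Phi_j\otimes\Phi_j$. Use the population minimizer in the empirical version of (S.1), together with $\lambda_i\le(2/i)\operatorname{tail}_{\lfloor i/2\rfloor}$. This gives

$$
\mathbb E\operatorname{tail}_m(\hat T_j)\le Am^{-1/q_j},\qquad \mathbb E\lambda_i(\hat T_j)\le Ci^{-1/s_j}. \tag{S.2}
$$

We also record that, for $v=n^{-1/(1+2q)}$,

$$
r_n(q)=v^{-q}/n=\sqrt{v/n}=v^{1+q}. \tag{S.3}
$$

### A.1 A Tool for Upper Bounds

The following lemma is a version of the offset argument of [18].

**Lemma A.1.** *Let $\mathcal C$ be $\mathcal F$ or $\mathcal G$, let $f\in\mathcal C$, and put $\mathcal H=\mathcal C-f$. If $\hat f$ minimizes the empirical squared loss over $\mathcal C$ to within $1/n$, then*

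$$
\mathbb E\|\hat f-f\|^2_{L^2(P)}\le3W+\frac4n,\qquad W=\mathbb E\sup_{h\in\mathcal H}P_n(40\,\epsilon h-h^2).
$$

*Proof.* The function $\kappa\mapsto\mathbb E\sup_hP_n(\kappa\epsilon h-h^2)$ is even and convex, so it is nondecreasing for $\kappa\ge0$. The error $\hat h=\hat f-f$ satisfies $P_n\hat h^2\le2P_n\epsilon\hat h+1/n$. Equivalently, $P_n\hat h^2\le P_n(4\epsilon\hat h-\hat h^2)+2/n$. Hence $\mathbb EP_n\hat h^2\le W+2/n$.

Let $P_n'$ come from an independent sample, and let $\sigma_i$ be independent fair signs. By symmetrization,

$$
\mathbb E\sup_h(Ph^2-2P_nh^2)\le\mathbb E\sup_h\big[\tfrac32(P_n'-P_n)h^2-\tfrac12(P_n'+P_n)h^2\big]\le\mathbb E\sup_hP_n(3\sigma h^2-h^2).
$$

The contraction inequality of [19] states that $\mathbb E\sup_h[U(h)+\sum_i\sigma_i\varphi(h(x_i))]\le\mathbb E\sup_h[U(h)+L\sum_i\sigma_ih(x_i)]$ for $L$-Lipschitz $\varphi$ and any $U$ not depending on the signs. Since $|h|\le5$, we may replace $3\sigma h^2$ by $30\sigma h$. Writing $\epsilon_i=\sigma_i|\epsilon_i|$ and using Jensen's inequality, we may then replace $30\sigma$ by $30\sqrt{\pi/2}\,\epsilon$. As $30\sqrt{\pi/2}<40$, the display is at most $W$. Combining the two bounds proves the lemma. ∎

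### A.2 A Tool for Lower Bounds

A *cell distribution* gives probability $\delta/N$ to each of the points $1,\dots,N$ and the remaining probability to a point $0$. We take $f_s$ to be the identity, so the three feature maps can be chosen freely.

Suppose that a feature map has norm at most one, takes values in $\mathbb R^d$ and vanishes at $0$. It then satisfies Assumption 2.1 with exponent $q$ whenever $d\le\delta^{-q}$. Indeed, its tail is at most $\delta\le m^{-1/q}$ for $m\le d$, and is zero afterwards. By (S.1), this remains true if one constant coordinate is appended and the norm is kept at most one.

**Lemma A.2.** *Under a cell distribution, let $f(0)$ be known and let $f(j)=\mu+\tau\zeta_j$ for $j\ge1$, with fair signs $\zeta_j$. Besides the sample, the learner may observe variables $w_j'$. Assume that the pairs $(\zeta_j,w_j')$ are independent of one another, of the inputs and of the noise. Assume also that the laws of $w_j'$ given $\zeta_j=\pm1$ have Hellinger affinity at least $2^{-1/2}$. Let $n_j$ be the number of inputs equal to $j$, and let $V_j$ be the posterior variance of $\zeta_j$.*

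*Then the signs are independent given the observations. Given the inputs, the $V_j$ are independent with means at least $\frac12e^{-n_j\tau^2}$. In particular, every estimator has average risk at least $\frac12\delta\tau^2e^{-n\delta\tau^2/N}$.*

*Proof.* Given the inputs, the likelihood factorizes over the cells, which gives both independence claims. Let $p_\pm$ be the two densities of the observations for cell $j$. By the Cauchy–Schwarz inequality, the mean of $V_j$ is

$$
\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge\tfrac12e^{-n_j\tau^2}.
$$

Here we used that affinities multiply and that $N(\pm\tau,1)$ have affinity $e^{-\tau^2/2}$. The last claim follows from Jensen's inequality and $\mathbb En_j=n\delta/N$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

Let $\Pi_j$ attain (S.1) for $\Phi_j$ and $m_j$. Then $\Pi_2\otimes\Pi_3$ has rank at most $m_2m_3$, and

$$
\begin{aligned}
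\|\Phi_2\otimes\Phi_3-\Pi_2\Phi_2\otimes\Pi_3\Phi_3\|^2&=\|\Phi_2\|^2\|\Phi_3\|^2-\|\Pi_2\Phi_2\|^2\|\Pi_3\Phi_3\|^2\\
&\le\|\Phi_2-\Pi_2\Phi_2\|^2+\|\Phi_3-\Pi_3\Phi_3\|^2 .
\end{aligned}
$$

Taking expectations proves the first claim. The choice $m_j=\lfloor m^{q_j/(q_2+q_3)}\rfloor$ proves the second.

For sharpness, draw $l\ge1$ with probability $2^{-l}$. Then draw $(i,i')$ uniformly from $[d_l]\times[p_l]$, where $d_l=\lceil2^{lq_2}\rceil$ and $p_l=\lceil2^{lq_3}\rceil$. Put $\Phi_1=0$, $\Phi_2=e_{l,i}$ and $\Phi_3=e_{l,i'}$, where the $e_{l,i}$ are orthonormal.

The first $l$ levels use $O(2^{lq_j})$ coordinates of $\Phi_j$ and leave mass $2^{-l}$. Thus Assumption 2.1 holds after multiplying the features by a constant. Before this rescaling, $T_{23}$ has the eigenvalue $2^{-l}/(d_lp_l)$ with multiplicity $d_lp_l$. Hence $\operatorname{tail}_m(T_{23})\ge2^{-l-1}$ for $m\le d_lp_l/2$, which gives the claimed order.

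If $s_2=s_3$, replace both maps by a small multiple of $\Phi_2\oplus\Phi_3$. The new product kernel is proportional to $(k_2+k_3)^2$, which dominates $k_2k_3$ in the positive semidefinite order. ∎

### B.2 Proof of Theorem 4.2

**Upper bound in (i).** Let $s=\max_js_j$. Let $e_m$ be the least radius at which $2^{m-1}$ balls of $L^2(P_n)$ cover the unit ball of the $j$th function space. Carl's inequality [20] states that, for every $b>0$,

$$
m^be_m^2\le C_b\max_{i\le m}i^b\lambda_i(\hat T_j).
$$

Take $b=2/s$. By monotonicity of the eigenvalues, the maximum is at most $C\sum_{i\le m}i^{b-1}\lambda_i(\hat T_j)$. So (S.2) gives $\mathbb Ee_m^2\le Cm^{-1/s}$.

The functions $g_j$ are uniformly bounded, so $g_1+g_2g_3$ is Lipschitz in each of them in $L^2(P_n)$. Therefore $\mathcal H=\mathcal F-f$ has $\rho_l$-nets $\mathcal H_l$ with $\log|\mathcal H_l|\le C2^l$ and $\mathbb E\rho_l^2\le C2^{-l/s}$. Let $h_l\in\mathcal H_l$ be nearest to $h$. Since $h^2\ge h_k^2/2-(h-h_k)^2$,

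$$
P_n(40\epsilon h-h^2)\le P_n(40\epsilon h_k-h_k^2/2)+\rho_k^2+40\sum_{l\ge k}P_n\epsilon(h_{l+1}-h_l).
$$

Condition on the inputs. For each fixed $g$, we have $\mathbb E\exp\{40^{-2}nP_n(40\epsilon g-g^2/2)\}=1$. Hence the expected maximum of the first term is at most $C2^k/n$. By the Gaussian maximal inequality, the expected maximum of the $l$th summand is at most $C2^{l/2}(\rho_l+\rho_{l+1})/\sqrt n$. Averaging over the inputs gives

$$
W\le C\big(2^k/n+2^{-k/s}+n^{-1/2}2^{k(1-1/s)/2}\big).
$$

Take $2^k\asymp n^{s/(1+s)}$ and apply Lemma A.1.

**Lower bound in (i).** Fix $j$. Take the cell distribution with $\delta=n^{-1/(1+2q_j)}$ and $N=\lfloor\delta^{-q_j}\rfloor$. Let $\Phi_j(i)=e_i$ and $\Phi_j(0)=0$, and let the other two feature maps be the constant $1$.

Give the parameter of $\Phi_j$ the entries $\tau\zeta_i$, where $\tau=1/(2\sqrt N)$. Set the other parameters to zero, except that $\gamma=1$ when $j=2$. Since $n\delta\tau^2/N\asymp1$, Lemma A.2 gives risk at least $c\delta/N\asymp r_n(q_j)$.

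**Upper bound in (ii).** Let $q=q_{\rm lin}$ and $\Psi=\Phi_1\oplus\Phi_3\oplus(\Phi_2\otimes\Phi_3)$, with covariance operator $T$. Every $f\in\mathcal F$ equals $\langle u,\Psi\rangle$ with $\|u\|^2\le9/4$, and $\|\Psi\|^2\le3$. By Theorem 4.1 and (S.1), $\operatorname{tail}_m(T)\le Cm^{-1/q}$.

In this setting, [21, Theorem 1] bounds the expected excess risk of ridge regression with penalty $\lambda$ by

$$
\Big(1+\frac3{\lambda n}\Big)^2\lambda\|u\|^2+\Big(1+\frac3{\lambda n}\Big)\frac{\operatorname{tr}[T(T+\lambda)^{-1}]}n .
$$

The trace is at most $m+\operatorname{tail}_m(T)/\lambda$. With $\lambda=r_n(q)$ and $m=\lceil n\lambda\rceil$, the bound is $O(r_n(q))$.

**Lower bound in (ii).** By (i), it suffices to treat $q=q_2+q_3$. Define the *grid design* as the cell distribution whose cells are $(i,i')\in[d]\times[p]$, where $d=\lfloor\delta^{-q_2}\rfloor$ and $p=\lfloor\delta^{-q_3}\rfloor$. Its features are $\Phi_1=0$, $\Phi_2=e_i$ and $\Phi_3=e_{i'}$, and they vanish at $0$.

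Draw independent symmetric entries $\beta_i=\pm1/(2\sqrt d)$ and $\gamma_{i'}=\pm1/\sqrt p$. The second-moment matrix of the values $f(i,i')=\gamma_{i'}+\beta_i\gamma_{i'}$ dominates $\tau^2I$, where $\tau^2=1/(4dp)$.

Condition on the inputs and fix a cell $z$ containing $n_z$ of them. Suppose a linear prediction at $z$ gives these observations total weight $a$. Its average squared error is at least

$$
\tau^2(1-a)^2+\frac{a^2}{n_z}\ge\frac{\tau^2}{1+n_z\tau^2}.
$$

The final bound also holds when $n_z=0$. For $\delta=n^{-1/(1+2q)}$, we have $\mathbb En_z\tau^2\asymp1$. Jensen's inequality then gives risk at least $c\delta\tau^2\asymp r_n(q)$. ∎

### B.3 Proof of Theorem 4.4(i)

Let $q=q_+$ and $v=n^{-1/(1+2q)}$. Elements $h$ of $\mathcal H=\mathcal G-f$ have parameters with $\|\alpha\|,\|\gamma\|\le2$ and $\|M\|_*\le1$.

We construct a subspace $V\subset\mathbb R^n$, depending only on the inputs, and split the sample values of $h$ as $h_V+h'$ with $h_V\in V$. Let $\epsilon_V$ be the orthogonal projection of the noise onto $V$. Then

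$$
P_n(40\epsilon h-h^2)\le400P_n\epsilon_V^2+40P_n(\epsilon-\epsilon_V)h' .
$$

Given the inputs, $\epsilon_V$ is centered and independent of $\epsilon-\epsilon_V$. Jensen's inequality therefore yields

$$
W\le\frac{400\,\mathbb E\dim V}n+40\,\mathbb E\sup P_n\epsilon h', \tag{S.4}
$$

where the supremum is over the parameters.

**Step 1: the linear terms.** For $j=1,3$, put in $V$ the first $\lceil v^{-q}\rceil$ coordinate functions of $\Phi_j$ in an eigenbasis of $\hat T_j$. By (S.2), the remaining coordinates have expected trace at most $Av$. By the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{v/n}$ to (S.4).

**Step 2: splitting the product.** For $j=2,3$, let $m_j=\lceil v^{-s_j}\rceil$. Let $L_j\ge0$ be the least integer with $2^{L_j}m_j\ge v^{-q_j}$. Then $L_j=O(\log n)$ and $2^{L_j}m_j\asymp v^{-q_j}$.

In the eigenbasis of $\hat T_j$, let $\Phi_j^{\rm top}$ keep the first $m_j$ coordinates. For $0\le l<L_j$, let $\Phi_j^l$ keep the coordinates in $(2^lm_j,2^{l+1}m_j]$. Let $\Phi_j^{L_j}$ keep all the rest. Then

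$$
\Phi_2\otimes\Phi_3=\Phi_2^{\rm top}\otimes\Phi_3^{\rm top}+\sum_{l=0}^{L_2}\Phi_2^l\otimes\Phi_3+\sum_{l=0}^{L_3}\Phi_2^{\rm top}\otimes\Phi_3^l .
$$

Put the coordinates of the first term in $V$. There are $m_2m_3\le4v^{-q}$ of them, because $s_2+s_3\le q_+$.

**Step 3: removing directions of large variance.** Up to transposition, each other term is $\xi\otimes\chi$. Here $\xi=\Phi_j^l$, the map $\chi$ is an orthogonal projection of $\Phi_{j'}$, and $\{j,j'\}=\{2,3\}$. Put $b=2^lm_j$ and

$$
S=P_n\|\xi\|^2\,\chi\otimes\chi .
$$

Then $\lambda_i(S)\le\lambda_i(\hat T_{j'})$ for all $i$, and $\mathbb E\operatorname{tr}S\le Ab^{-1/q_j}$.

If $l<L_j$, set $k=\min\{m_{j'},\lfloor\operatorname{tr}S/v\rfloor\}$, so that $\lambda_{k+1}(S)\le v+\lambda_{m_{j'}+1}(\hat T_{j'})$. If $l=L_j$, set $k=0$ and note that $\mathbb E\operatorname{tr}S\le Av$. In both cases,

$$
\mathbb E\lambda_{k+1}(S)\le Cv. \tag{S.5}
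$$

Let $\Pi$ project onto the first $k$ eigenvectors of $S$, and put the coordinates of $\xi\otimes\Pi\chi$ in $V$. Their expected number is at most

$$
C\,b\min\{v^{-s_{j'}},\ b^{-1/q_j}/v\}.
$$

If $q_j\le1$, the inequality $\min\{x,y\}\le x^{1-q_j}y^{q_j}$ bounds this by

$$
Cv^{-q_j-s_{j'}(1-q_j)}=Cv^{-(q_2+q_3)/(1+q_{j'})}\le Cv^{-q}.
$$

If $q_j>1$, it is at most $Cb^{1-1/q_j}/v\le Cv^{-q_j}\le Cv^{-q}$. Summing over all terms gives $\mathbb E\dim V\le Cv^{-q}\log n$.

**Step 4: the remainder.** Let $\chi'=\chi-\Pi\chi$. By duality of the nuclear and operator norms, the term $\xi\otimes\chi'$ contributes at most $\|P_n\epsilon\,\xi\otimes\chi'\|_{\rm op}$ to the supremum in (S.4).

For fixed $n\times n$ matrices $B_i$, [22, Theorem 4.1.1] gives

$$
\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_{\rm op}\le\sqrt{2\log(2n)}\ \max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|_{\rm op},\Big\|\sum_iB_i^\top B_i\Big\|_{\rm op}\Big\}^{1/2}.
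$$

We apply this conditionally on the inputs, in the spans of the observed features. The two variance terms are $1/n$ times

$$
\big\|P_n\|\chi'\|^2\xi\otimes\xi\big\|_{\rm op}\le\lambda_{m_j+1}(\hat T_j)
\quad\text{and}\quad
\big\|P_n\|\xi\|^2\chi'\otimes\chi'\big\|_{\rm op}=\lambda_{k+1}(S).
$$

Both displayed quantities have expectation at most $Cv$, by (S.2) and (S.5). Thus each of the $O(\log n)$ terms contributes at most $C\sqrt{v\log n/n}$ in expectation. By (S.3) and (S.4), $W\le Cr_n(q)\log^{3/2}n$. Lemma A.1 now gives the upper bound.

**The lower bound over $\mathcal G$.** Assume $q_2\ge q_3$; the other case is symmetric. Use the grid design of Section B.2 with $\delta=n^{-1/(1+2q_2+3q_3)}$. Let $\alpha=\gamma=0$, and give $M$ independent symmetric entries $\pm\tau$ with $\tau^2=1/(4dp^2)$.

Then $\|M\|_*\le\sqrt p\,\|M\|_F=1/2$ and $n\delta\tau^2/(dp)\asymp1$. Lemma A.2 gives risk at least

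$$
c\delta\tau^2\asymp\delta^{1+q_2+2q_3}=r_n\Big(\frac{q_2+q_3}{1+q_3}\Big).
$$

Together with Theorem 4.2(i), this proves the claim. ∎

### B.4 Proof of Theorem 4.4(ii)

By Theorem 4.2(i), we may assume that $q_-=2s$, where $s=\min\{s_2,s_3\}$. Suppose that a polynomial-time estimator has worst-case risk $O(n^{-\kappa})$ with $\kappa>(1+2s)/(1+4s)$. Choose $\nu\in(0,1)$ so that

$$
\kappa(4+1/s-\nu)>2+1/s. \tag{S.6}
$$

We construct a test that contradicts Assumption 4.3. Given $w_1,\dots,w_N\in\mathbb R^m$ with $N=\lceil m^{2-\nu}\rceil$, set

$$
\eta=m^{-1/2},\quad\delta=m^{1-1/s},\quad\tau=\frac\eta{32m},\quad\mu=\frac12-\frac1{32m},\quad n=\Big\lfloor\frac N{\delta\tau^2}\Big\rfloor .
$$

Then $n\asymp m^{4+1/s-\nu}$ and $\delta\tau^2\asymp m^{-2-1/s}$. By (S.6), $n^{-\kappa}=o(\delta\tau^2)$.

**The test.**

1. Draw independent fair signs $\zeta_j$, and put $w_j'=(1-\eta\zeta_j)^{1/2}w_j$.
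2. Use the cell distribution with parameters $\delta$ and $N$, and the features
$$
\Phi_1=0,\qquad\Phi_2(0)=0,\qquad\Phi_2(j)=\frac{w_j'}{2\sqrt m},\qquad\Phi_3=\frac{(1,\Phi_2)}{\sqrt2}.
$$
3. Generate $n$ observations from the regression function given by $f_0(0)=1/2$ and $f_0(j)=\mu+\tau\zeta_j$.
4. Let $E$ be the event $\max_j\|w_j'\|\le2\sqrt m$. On $E$, run the estimator and let $\hat\zeta_j$ be $(\hat f(j)-\mu)/\tau$ clipped to $[-1,1]$. Off $E$, put $\hat\zeta_j=0$.
5. Declare "mixture" if $Z=N^{-1}\sum_j(\hat\zeta_j-\zeta_j)^2\le1/20$.

The test runs in time polynomial in $m$. Under either hypothesis, $E$ has probability $1-o(1)$ by Gaussian concentration. On $E$, the features satisfy Assumption 2.1 by the criterion in Section A.2, since $m\le\delta^{-q_j}$ for $j=2,3$.

**The Gaussian case.** Given $\zeta_j$, the vector $w_j'$ has law $N(0,(1-\eta\zeta_j)I_m)$. These two laws have Hellinger affinity

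$$
(1-\eta^2)^{m/4}=(1-1/m)^{m/4}\ge2^{-1/2}\qquad(m\ge2).
$$

The $\hat\zeta_j$ depend only on the sample, the vectors $w_j'$ and independent randomness. Hence Lemma A.2 applies.

Given all of these, the terms of $Z$ are independent, lie in $[0,4]$ and have means at least $V_j$. Given only the inputs, the $V_j\in[0,1]$ are independent. Two applications of Hoeffding's inequality, followed by convexity of the exponential, give

$$
Z\ge\frac1N\sum_jV_j-o_P(1)\ge\frac12\exp\Big(-\frac{\tau^2}N\sum_{j=1}^Nn_j\Big)-o_P(1).
$$

With probability $1-o(1)$, we have $\sum_jn_j\le2n\delta\le2N/\tau^2$. Since $e^{-2}/2>1/20$, the test answers correctly with probability $1-o(1)$.

**The mixture case.** Take $\alpha=0$, $\beta=\theta/2$ and $\gamma=(1,-\beta)/\sqrt2$. These parameters are feasible for $\mathcal F$. With $t_j=\langle\theta,w_j\rangle$, they define

$$
f(j)=\big(1+\langle\beta,\Phi_2(j)\rangle\big)\frac{1-\langle\beta,\Phi_2(j)\rangle}2=\frac12-\frac{(1-\eta\zeta_j)t_j^2}{32m},\qquad f(0)=\frac12 .
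$$

Replacing $t_j^2$ by $1$ gives exactly $f_0$. Since $\mathbb E(t_j^2-1)^2=4\omega^2-2\omega^4\le4m^{-3}$,

$$
\mathbb E\big(f(j)-f_0(j)\big)^2\le\frac{16m^{-3}}{(32m)^2}=\frac{16\tau^2}{m^2}. \tag{S.7}
$$

Consider an ideal experiment in which step 3 uses $f$ instead of $f_0$. Condition on $\theta$, the $w_j$ and the $\zeta_j$. On $E$, the estimator then receives a sample from a valid design with regression function in $\mathcal F$. Its risk guarantee gives

$$
\mathbb E\Big[\mathbf 1_E\,\frac1N\sum_j\big(\hat f(j)-f(j)\big)^2\Big]=O(n^{-\kappa}/\delta)=o(\tau^2).
$$

Clipping cannot increase the distance to $\zeta_j=(f_0(j)-\mu)/\tau$. With (S.7), this shows that $Z\to0$ in probability in the ideal experiment.

The ideal and actual experiments differ only in the means of the Gaussian outputs. By (S.7), the Kullback–Leibler divergence between their joint laws is at most

$$
\frac{n\delta}2\cdot\frac{16\tau^2}{m^2}\le\frac{8N}{m^2}\to0 .
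$$

By Pinsker's inequality, $Z\to0$ in probability in the actual experiment as well. Both error probabilities of the test therefore tend to zero, contradicting Assumption 4.3. ∎
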